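# Optimal Signaling in Decentralized Detection Can Require Four Thresholds and an Unbounded Clock

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the two-observer sequential detection problem with signaling of Nayyar and Teneketzis, who showed that four thresholds on the posterior belief at each time suffice for optimality. We show that neither the number of thresholds nor their dependence on time can be reduced in general, even when the observation statistics are time-invariant and the alphabets have at most five letters. For any operating costs allowed by the model and any $\eta>0$, we construct an infinite-horizon instance in which every optimal belief-based policy of observer 1 has two properties. It needs all four thresholds at all but an asymptotic fraction $\eta$ of the times, and at one fixed belief it stops exactly along a geometrically growing sequence of times. Hence no stationary or eventually periodic threshold policy is optimal. With a finite horizon $T$, both properties hold up to time $T-O(\log T)$. If observer 1 selects its belief-based rule with an $M$-state clock, the least excess cost in this instance is $e^{-\Theta(M)}$. Exponential decay is achievable in every finite-alphabet instance.

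## I. Introduction

Structural results in sequential detection replace a search over policies by a search over a few numbers. In Wald's problem with i.i.d. observations and no deadline, two constant thresholds suffice [4]. In the decentralized Wald problem [5], the observers do not see each other's decisions. With linear time costs, each observer's best response then solves a Wald problem. When time is charged to the team as a whole, the thresholds may vary, but they converge monotonically [6]. In each case, the decision taken at a given belief can be chosen to be eventually constant in time.

Nayyar and Teneketzis [1] let each observer see the other's decisions. They showed that classical two-threshold rules can be suboptimal and that four thresholds at each time are enough. They obtained the same bound for one-way communication [2] and for general networks [3]. The counterexamples in [1] and [3] use three intervals of beliefs in a non-classical order, and Example 2 of [2] uses four intervals. These examples concern the first decision of a problem with a short horizon and time-varying statistics. They do not settle whether all five intervals are needed. Nor do they settle whether time-invariant statistics allow a description whose length is independent of the horizon.

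We answer both questions with one example. In it, observer 1 needs five intervals at nearly all times, and its decision at one fixed belief never becomes periodic. The conclusions hold for globally optimal pairs of policies, with no restriction on observer 2. They also hold, over a long initial period, for nearly optimal pairs. This gives a lower bound of order $\log(1/\epsilon)$ on the number of clock states needed for $\epsilon$-optimality, and we show that this order is tight.

The closest non-stationarity result known to us is that of Nguyen, Wainwright and Jordan [7]. They show that stationary quantizers can be suboptimal when sensors report to a fusion center at every step. Our mechanism is different: several beliefs compete for the two messages available at each time, much as pages compete for slots in teletext scheduling [8].

Section II states the problem and Section III gives the example. Section IV reduces the example to a stopping problem with a scalar state. Section V contains the main results, and Section VI concludes. The lemmas are proved in the appendices.

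*Notation:* $X_{1:t}$ stands for $X_1,\dots,X_t$. We write $P_h$ and $E_h$ for probability and expectation given $H=h$, and $x^+=\max\{x,0\}$.

## II. Problem Formulation

The model is Problem P of [1]. A hypothesis $H\in\{0,1\}$ has a known prior. Observer $i\in\{1,2\}$ sees $Y^i_1,Y^i_2,\dots$, and all observations are independent given $H$. While it is active, observer $i$ chooses
$$U^i_t=\gamma^i_t(Y^i_{1:t},U^1_{1:t-1},U^2_{1:t-1})\in\{0,1,b\},$$
where $b$ is a blank. It stops at the first time $\tau^i$ with $U^i_t\ne b$. The final decision $U$ is that of the observer that stops last, and that of observer 2 in a tie.

Let $\tau^{\min}$ and $\tau^{\max}$ be the smaller and larger stopping times. A pair of policies has cost
$$\mathcal J=E\big[K(\tau^{\min}-1)+k(\tau^{\max}-\tau^{\min})+J(U,H)\big],$$
where $K>k>0$, $J\ge0$ and $J(0,0)=J(1,1)=0$. With horizon $T$ we require $\tau^{\max}\le T$. We also allow $T=\infty$, with infinite cost on $\{\tau^{\max}=\infty\}$. The optimal cost is denoted by $\mathcal J_T$. An instance is *time-invariant* if the law of $Y^i_t$ given $H$ does not depend on $t$.

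**Definition 1.** Let $\Pi^1_t$ be observer 1's posterior probability of $H=0$. Observer 1 uses a *belief policy* if
$$U^1_t=\gamma^1_t(\Pi^1_t,\mathbb 1_{\{\tau^2<t\}}).$$
The policy has an *$M$-state clock* if there is a period $1\le M'\le M$ such that $\gamma^1_{t+M'}(\cdot,0)=\gamma^1_t(\cdot,0)$ for all $t>M-M'$.

Thus stationary policies have a one-state clock, and eventually periodic policies have an $M$-state clock for some $M$. The known upper bound is the following.

**Fact 1** ([1, Theorems 1 and 2], [3, Theorem 2]). *For $T<\infty$ and any fixed policy of observer 2, observer 1 has an optimal belief policy for which each set $\{\pi:\gamma^1_t(\pi,0)=u\}$, $u\in\{0,1\}$, is an interval.*

## III. A Counterexample

Fix $K>k>0$ and $\eta\in(0,1)$. By scaling, assume that $k=1$ and $K=1+\kappa$.

Let $\psi(x)=x+e^{-x}-1$. This function is strictly convex and has its minimum, zero, at $x=0$. Put
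$$\Delta=\kappa/12,\qquad \lambda_d=(5-d)\Delta\quad(d=0,\dots,4).$$
Choose $\lambda_A\in(\kappa/2,\kappa)$ so close to $\kappa$ that
$$\lambda_A+\psi(\kappa/2-\lambda_A)>\kappa. \tag{1}$$

Three further parameters are chosen in the following order:

1. an integer $m\ge6$, large in terms of $\kappa$ and $\eta$;
2. a number $p$ whose reciprocal is an integer, small in terms of $\kappa$ and $m$;
3. a number $\xi>0$, small in terms of $\kappa$, $m$ and $p$.

The proofs impose finitely many such requirements, and none depends on time or on the policies. We write $s=1-p$.

The prior is uniform. Observer 1 has the alphabet $\{\circ,0,1,2,A\}$. Its letters have the following probabilities under $H=0$ and weights $\ell_y$.

| $y$ | $\circ$ | $0$ | $1$ | $2$ | $A$ |
|---|---|---|---|---|---|
| $P_0(y)$ | $s$ | $p\phi_0$ | $p\phi_1$ | $p\phi_2$ | $p\phi_A$ |
| $\ell_y$ | $1$ | $\xi$ | $\xi e^{-\Delta}$ | $\xi e^{-2\Delta}$ | $\xi^2e^{\lambda_A-\lambda_0}$ |

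Here $\phi_2=m^{-2}$, $\phi_1=\phi_A=m^{-4}$ and $\phi_0=1-m^{-2}-2m^{-4}$. Define
$$q=\sum_yP_0(y)\ell_y\in(s,\,s+p\xi],\qquad P_1(y)=P_0(y)\ell_y/q .$$

Observer 2 sees either $\circ$ or an alarm. At each time, an alarm has probability $0$ under $H=0$ and probability $1-q$ under $H=1$. The error costs are
$$J(0,1)=C:=\frac{e^{\lambda_0}}{p\xi^2},\qquad J(1,0)=C':=2C^2q^{-\lceil 2C^2\rceil}.$$

*Discussion:* Observer 1 occasionally finds evidence for $H=0$, while observer 2 can prove that $H=1$. Once observer 1 has enough evidence, it should stop and tell observer 2 how much longer to wait for an alarm. The right waiting time depends on the strength of the evidence, but only two waiting times can be signaled at any instant.

Two strengths, given by the letter pairs $(0,0)$ and $(0,2)$, are common and receive most of the messages. Rarer strengths between and beyond them must wait, which produces five intervals.

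A further strength arises from the single letter $A$. Given that nobody has stopped by a late time $t$, observer 1 has probably seen one informative letter already. The relative rate at which this last strength appears therefore falls like $1/t$, and it receives a message less and less often.

## IV. Information States

Define $Z_t=\prod_{u\le t}\ell_{Y^1_u}\in(0,1]$. This is the odds of $H=1$ given $Y^1_{1:t}$ and no alarm through time $t$. Its possible values fall into three classes:

- the *idle* states $1,\ell_0,\ell_1,\ell_2$;
- the *ready* states $z_A=\ell_A$ and $z_d=\xi^2e^{-d\Delta}$, $d=0,\dots,4$;
- all remaining states, called *sure*, the largest of which is $z_S=\xi z_A$.

The idle states exceed $z_A$, and $z_A>z_0>\dots>z_4>z_S$. Each ready state $z_x$ satisfies $Cz_x=e^{\lambda_x}/p$. From a ready state, every letter other than $\circ$ leads to a sure state.

A *plan* $a=(n,u)$, with $n\ge1$ and $u\in\{0,1\}$, describes observer 2's behavior after observer 1 has stopped. It declares $1$ at the first alarm and declares $u$ after $n$ steps without an alarm. Define
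$$
\begin{aligned}
g(z)&=K(1+z)+z(1-q)/q,\\
L_{(n,u)}(z)&=n+z\,\frac{1-q^n}{1-q}+\mathbb 1_{\{u=0\}}Cq^nz+\mathbb 1_{\{u=1\}}C',\\
Q(z)&=(Cz-1)^+ .
\end{aligned}
$$
We also allow a plan with $n=\infty$, whose cost is infinite. All these functions are nondecreasing in $z$.

**Definition 2.** A *design* consists of a quitting time $\sigma\in\{1,2,\dots,\infty\}$, two plans $a^0_t,a^1_t$ for each $t$, and rules that choose a decision in $\{0,1,b\}$ from $Y^1_{1:t}$. It runs as follows.

- At a time $t<\sigma$, a blank costs $g(Z_t)$ and the process continues.
- At a time $t<\sigma$, message $j$ costs $L_{a^j_t}(Z_t)$ and ends the process.
- If time $\sigma$ is reached, the process ends at cost $Q(Z_\sigma)$.

The cost $F$ of the design is the expected total under $P_0$, and $F^*$ is its infimum over all designs. A design is *Markov* if each decision depends only on $(t,Z_t)$.

A pair of policies induces a design. The time $\sigma$ is the time at which observer 2 stops if it sees only $\circ$ and blanks. The plan $a^j_t$ records how much later it stops, and with which decision, if message $j$ is sent at time $t$ and it sees only $\circ$. The rules are those that observer 1 uses while it receives blanks.

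**Lemma 1.**

(i) *The induced design satisfies $F\le2\mathcal J$. It is Markov if observer 1 uses a belief policy.*

(ii) *Let $t\le\sigma$. Suppose that before time $t$, observer 2 always stops at its first alarm. Then $\Pi^1_t=q/(q+Z_t)$ when both observers are active at time $t$.*

(iii) *Every Markov design with $\sigma=\infty$ is induced by a pair with $2\mathcal J=F$ in which observer 1 uses a belief policy.*

(iv) *Let $t<\sigma$, and suppose that the design sends blanks through time $t$ on the history $\circ\cdots\circ$. If observer 2, having received only blanks, does not stop on a first alarm at time $t$, then $2\mathcal J\ge F+\kappa s^t(1-q)/q$.*

*Proof:* See Appendix A. ∎

For a Markov design and a finite time $t\le\sigma$, let $v_t(z)$ be the expected cost from time $t$ on, starting in state $z$. Define the normalized mass
$$\mu_t(z)=s^{-t}P_0(\text{time $t$ is reached and } Z_t=z).$$

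**Definition 3.** A Markov design of finite cost is *consistent* if, for every finite $t\le\sigma$, no change of the design from time $t$ on lowers $\sum_z\mu_t(z)v_t(z)$ by more than $p^2$. The change may alter $\sigma$, the plans and the rules, and it need not be Markov.

**Lemma 2.** *Some consistent design attains $F^*$. Moreover, let $1\le N\le\infty$, with $s^\infty=0$. Every Markov design with $F\le F^*+p^2s^N$ agrees with a consistent design at all times $t\le N$.*

*Proof:* See Appendix B. ∎

## V. Limits of the Parametric Characterization

We compare a design with a benchmark in which every plan is always available. For a ready state, let $h(z_x)=\min_aL_a(z_x)$, and let $a_x$ be a minimizing plan. For a sure state, let $h(z)=0$, and put $a_S=(1,0)$. We call $a_x$ or $a_S$ the state's *own plan*.

For idle states, define
$$h(z)=g(z)/p+\sum_{y\ne\circ}\phi_y\,h(z\ell_y),$$
first for $z=\ell_0,\ell_1,\ell_2$ and then for $z=1$.

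The *regrets* of a blank, of stopping with plan $a$, and of quitting are, respectively,
$$g(z)+E_0h(z\ell_Y)-h(z),\qquad L_a(z)-h(z),\qquad Q(z)-h(z),$$
where $Y$ is a fresh letter. Call a plan $(n,u)$ *long* if $u=1$ or $pn>\kappa/2$.

**Lemma 3.** *There is $c\in(0,1]$, depending only on $\kappa$, such that the following hold.*

(a) *All regrets are nonnegative, $g\le3K$, and $0\le h\le7K/p$. In non-idle states, $g\le K+p$.*

(b) *In an idle state, a blank has regret $0$. Stopping or quitting has regret at least $p^{-3}$.*

(c) *In a non-idle state, a blank has regret in $[c,K+1]$, and the own plan has regret at most $2$.*

(d) *Any plan has regret less than $c/p$ in at most one ready state.*

(e) *If $a$ is not long, then $L_a(z_A)\ge(K+c)/p$. If $a$ is long, $d\in\{0,1\}$ and $z\le z_d$, then $L_a(z)\ge L_{a_d}(z)+c$.*

*Proof:* See Appendix C. ∎

Fix a consistent design, and let $\rho_t(z)$ be the regret of its action at $(t,z)$. Put
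$$w_t(z)=v_t(z)-h(z),\qquad R_t=\sum_z\mu_t(z)w_t(z).$$
If $v_t(z)$ is finite, the remaining duration has finite mean. Since $h$ is bounded, the regrets then telescope, and $w_t(z)$ is the expected sum of the remaining regrets. In particular, $w_t(z)\ge\rho_t(z)\ge0$ and
$$R_t=\sum_z\mu_t(z)\rho_t(z)+sR_{t+1}\qquad(t<\sigma). \tag{2}$$

Set $B=110K+215$ and $\omega=2(B+1)m^{-3}$. We take $m$ so large that $\omega\le1$ and $18m^2\omega/c\le\eta$.

**Lemma 4.** *In a consistent design, $\sigma=\infty$ and idle states never stop. Moreover, $R_t\le\omega I_t$ for all $t$, where $I_t=1+tp/s$.*

*Proof:* See Appendix D. ∎

Call a time *full* if $z_0$ and $z_2$ stop with different messages while $z_1$ and $z_4$ send blanks.

**Lemma 5.** *In a consistent design, for every $t$, at most $\eta t+3/p$ of the times $1,\dots,t$ are not full.*

*Proof:* See Appendix E. ∎

**Lemma 6.** *In a consistent design, the state $z_A$ stops at infinitely many times $t_1<t_2<\cdots$. With $t_0=0$ and $\zeta=cp^2/(30K)$,*
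$$(1+\zeta)t_j\le t_{j+1}\le2t_j+3/p\qquad(j\ge0).$$

*Proof:* See Appendix F. ∎

**Theorem 1.** *For all $K>k>0$ and $\eta\in(0,1)$, there is a time-invariant instance with uniform prior and alphabets of sizes five and two for which the following hold.*

*The value $\mathcal J_\infty$ is attained by a pair in which observer 1 uses a belief policy.*

*There are constants $\epsilon_0,\zeta,D>0$ and $s\in(0,1)$, beliefs $\pi_1<\dots<\pi_5$, and a belief $\pi^*$ with the following property. Let $1\le N\le\infty$, and consider any pair in which observer 1 uses a belief policy and*
$$\mathcal J\le\mathcal J_\infty+\epsilon_0s^N .$$

(i) *At every time $2\le t\le N$, each of the six beliefs occurs with positive probability while both observers are active.*

(ii) *For every $t\le N$, at all but at most $\eta t+D$ of the times $t'\le t$, the rule $\gamma^1_{t'}(\cdot,0)$ maps $(\pi_1,\dots,\pi_5)$ to $(b,1,b,0,b)$ or $(b,0,b,1,b)$.*

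(iii) *There are integers $0=t_0<t_1<\cdots$ with $(1+\zeta)t_j\le t_{j+1}\le2t_j+D$ such that, for $1\le t\le N$,*
$$\gamma^1_t(\pi^*,0)\ne b\iff t\in\{t_1,t_2,\dots\}.$$

*In particular, taking $N=\infty$, no belief policy of observer 1 in an optimal pair has at most three thresholds at each time, and none is eventually periodic.*

*Proof:* By Lemmas 2 and 4, $F^*$ is attained by a Markov design with $\sigma=\infty$. Parts (i) and (iii) of Lemma 1 then give $F^*=2\mathcal J_\infty$ and the attainment claim.

Let $2\epsilon_0=\min\{p^2,\kappa(1-q)/2\}$ and $D=3/p$. The given pair induces a Markov design with
$$F^*\le F\le2\mathcal J\le F^*+2\epsilon_0s^N. \tag{3}$$
By Lemma 2, this design agrees with a consistent design through time $N$. By Lemma 4, it does not quit or stop in an idle state during that period.

It follows that at every $t\le N$, observer 2 stops on a first alarm if it has received only blanks. Otherwise Lemma 1(iv) would contradict (3). Hence $\Pi^1_t=q/(q+Z_t)$ for $t\le N$ while both observers are active.

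Let $\pi_1,\dots,\pi_5$ correspond to the states $1,z_0,z_1,z_2,z_4$, and let $\pi^*$ correspond to $z_A$. Each of these states is reached in one step from an idle state, and idle states do not stop. This proves (i). Lemmas 4 and 5 give (ii), and Lemma 6 gives (iii). ∎

Let $\mathcal J^{(M)}$ be the infimum of the infinite-horizon cost when observer 1 uses a belief policy with an $M$-state clock and observer 2 is unrestricted.

**Theorem 2.**

(i) *In every instance with finite alphabets and $\bar J:=\max J>0$,*
$$\mathcal J^{(M)}-\mathcal J_\infty\le(\bar J^2/k)\,e^{-k(M-1)/\bar J}.$$

(ii) *In the instance of Theorem 1, for every $M\ge1$,*
$$\mathcal J^{(M)}-\mathcal J_\infty\ge\epsilon_0\,s^{\lceil(3+2/\zeta)M+D\rceil}.$$

*Thus, in that instance, $\Theta(\log(1/\epsilon))$ clock states are necessary and sufficient for $\epsilon$-optimality as $\epsilon\to0$.*

*Proof:* (i) Fact 1 with horizon $M$ gives $\mathcal J^{(M)}\le\mathcal J_M$. Take any pair with $\mathcal J\le\bar J$. The infimum over such pairs is $\mathcal J_\infty$, because stopping immediately costs at most $\bar J$.

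Let $e_t=P(\tau^{\max}>t)$ and $S_t=\sum_{u\ge t}e_u$, so that $kS_1\le\bar J$. Forcing all active observers to stop at time $t$ shows that
$$\mathcal J_t\le\mathcal J+\bar Je_t-kS_t. \tag{4}$$
If $\bar Je_t\le kS_t$ for some $t\le M$, then $\mathcal J_M\le\mathcal J_t\le\mathcal J$. Otherwise $S_{t+1}=S_t-e_t\le e^{-k/\bar J}S_t$ for all $t\le M$, and (4) gives
$$\mathcal J_M-\mathcal J\le\bar JS_M\le(\bar J^2/k)e^{-k(M-1)/\bar J}.$$
Take the infimum over pairs.

(ii) Let $N=\lceil(3+2/\zeta)M+D\rceil$. Suppose that a pair with an $M$-state clock of period $M'$ has $\mathcal J\le\mathcal J_\infty+\epsilon_0s^N$.

In Theorem 1(iii), let $t_j$ be the first term that exceeds $(1+1/\zeta)M$. Then $t_j\le2(1+1/\zeta)M+D$, so $t_j+M'\le N$. By periodicity, observer 1 stops at belief $\pi^*$ at time $t_j+M'$. This contradicts $t_{j+1}-t_j\ge\zeta t_j>M$. ∎

The next result returns to the finite-horizon setting of [1].

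**Corollary 1.** *Consider the instance of Theorem 1 with a large finite horizon $T$. Every optimal pair in which observer 1 uses a belief policy satisfies (i)–(iii) of Theorem 1 with $N=T-O(\log T)$. Observer 1 therefore needs four thresholds at $(1-\eta)T-O(\log T)$ or more times, and any clock that generates its rules has $\Omega(T)$ states. The implied constants depend only on the instance.*

*Proof:* Take an optimal consistent design and the pair constructed for it in Lemma 1(iii). Every plan used with positive probability has $n\le C+2$, since otherwise the plan $(1,0)$ is cheaper in every state. Hence $\tau^{\max}\le\tau^{\min}+C+2$.

By Lemmas 3(c) and 4, the normalized mass that sends a blank at time $t$ is at most $I_t+R_t/c=O(t)$. Since $Z_t\le1$, it follows that $P(\tau^{\min}>t)=O(ts^t)$. Now (4) gives $\mathcal J_T-\mathcal J_\infty=O(Ts^T)$, so Theorem 1 applies with $N=T-O(\log T)$. The clock bound follows as in the proof of Theorem 2(ii). ∎

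*Discussion:* The case $K=2k$ is included. There the operating cost is $k(\tau^1-1)+k(\tau^2-1)$, which is linear as in the decentralized Wald problem. The time dependence in Theorem 1 is then due to signaling alone.

The example uses very unequal error costs, and we have not optimized its constants. The loss from a large finite clock is small, as Theorem 2(i) shows it must be.

## VI. Conclusions

The characterization of Nayyar and Teneketzis assigns four thresholds to each time instant. We showed that, in the worst case, an observer needs all four at nearly every time and that its rules admit no eventually periodic description. This holds with time-invariant statistics, finite alphabets and any operating costs $K>k>0$. We do not know whether the same behavior can occur with identical observers or Gaussian observations.

## Appendix A: Proof of Lemma 1

*Claim:* Let $z\in(0,1]$. Any test that uses $\tau\ge0$ further observations of observer 1 and then declares $U$ satisfies
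$$E_0[\tau+C'\mathbb 1_{\{U=1\}}]+zE_1[\tau+C\mathbb 1_{\{U=0\}}]\ge Q(z). \tag{5}$$

*Proof of claim:* We may assume that the left side is less than $Cz$. Then $E_1\tau\le C$ and $P_0(U=1)\le C/C'$. Let $n=\lceil2C^2\rceil$. Each letter satisfies $P_1(y)\le P_0(y)/q$, so
$$P_1(U=1)\le P_1(\tau>n)+q^{-n}P_0(U=1)\le\frac1{2C}+\frac1{2C}.$$
The left side of (5) is therefore at least $zC(1-1/C)\ge Cz-1$. It is also nonnegative, which proves the claim.

Fix $t\le\sigma$ and a history $y_{1:t}$ on which the design sends blanks before time $t$. Let $z$ be its state. Intersect $\{Y^1_{1:t}=y_{1:t}\}$ with each of the events
$$\{H=0\},\qquad\{H=1,\text{ no alarm through }t\},\qquad\{H=1,\text{ first alarm at }t\}.$$
The resulting probabilities are $P_0(y_{1:t})/2$ multiplied by $1$, $z$ and $z(1-q)/q$, respectively. On each event, both observers are active at time $t$. We weight costs by these three factors.

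- *Observer 1 sends a blank and $t<\sigma$.* On the first two events, the current step costs $K$. On the third, the entire remaining cost is at least $1$. The weighted total is at least $g(z)$.
- *Observer 1 sends $j$ and $t<\sigma$.* On the first two events, observer 2 follows $a^j_t$ until an alarm occurs. Costs after an alarm are nonnegative, so the weighted remaining cost is at least $L_{a^j_t}(z)$.
- *$t=\sigma$.* On the first two events, observer 2 stops with the same message. What remains is a test as in (5), so the weighted remaining cost is at least $Q(z)$.

No cost is counted twice. Summing over times and histories gives $F\le2\mathcal J$.

In the situation of (iv), the remaining cost on the third event is at least $K$ rather than $1$. The history has $P_0$-probability $s^t$ and state $1$. This proves (iv).

Let $\beta_t$ be the probability under $H=1$ that observer 2, receiving only blanks, sends blanks before time $t$. For $t\le\sigma$, the corresponding probability under $H=0$ is $1$. Bayes' rule gives
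$$\Pi^1_t=\frac{q^t}{q^t+\beta_tZ_t}$$
while both observers are active. Hence a belief policy induces a Markov design, which completes (i). In (ii) we have $\beta_t=q^{t-1}$, and the stated formula follows.

For (iii), let observer 2 stop and declare $1$ at its first alarm. Without an alarm, it waits for a message and follows the corresponding plan. Observer 1 follows the design, and declares $1$ at the next step if observer 2 stops first. All the bounds above are then equalities. By (ii), observer 1's policy is a belief policy. ∎

## Appendix B: Proof of Lemma 2

Fix a Markov design through a finite time $N\ge0$, with $\sigma>N$. Its possible continuations form a compact product space, where we use the one-point compactifications for $\sigma$ and for the plans. The cost is a sum, over times and finite histories, of nonnegative lower semicontinuous functions. An optimal continuation therefore exists.

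Fix the quitting time and plans of that continuation. What remains is a Markov decision problem with countable state $(t,Z_t)$, finitely many actions and nonnegative costs. Such a problem has an optimal deterministic policy that depends only on the state [9]. So the optimal continuation can be taken to be Markov.

The case $N=0$ gives an optimal Markov design. Every optimal Markov design is consistent. This proves the first claim and the case $N=\infty$.

Now let $N<\infty$ and $F\le F^*+p^2s^N$. If $\sigma>N$, replace the design after time $N$ by an optimal Markov continuation. This does not increase $F$, and it leaves no improvement available at any time after $N$. If $\sigma\le N$, leave the design unchanged.

In either case, an improvement of more than $p^2$ at a time $t\le N$ would lower $F$ by more than $p^2s^t\ge p^2s^N$. This is impossible, so the design is consistent. ∎

## Appendix C: Proof of Lemma 3

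Here $o(1)$ denotes a quantity that vanishes when first $\xi\to0$ and then $p\to0$, uniformly in $m$ and $n$. Since $|q-s|\le p\xi$, we have $\sup_n|q^n-e^{-pn}|=o(1)$. For a ready state,
$$pL_{(n,0)}(z_x)=pn+e^{\lambda_x}q^n+pz_x\frac{1-q^n}{1-q}=1+\lambda_x+\psi(pn-\lambda_x)+o(1). \tag{6}$$
Plans with $u=1$ cost at least $C'$, which tends to infinity as $\xi\to0$. They, and the plan with $n=\infty$, satisfy all the required lower bounds. It follows that $a_x=(n_x,0)$, with
$$pn_x=\lambda_x+o(1),\qquad ph(z_x)=1+\lambda_x+o(1)<K. \tag{7}$$

*Bounds in (a).* Since $z\le1$ and $q\ge1/2$, we have $g\le3K$. On non-idle states, $g\to K$ uniformly as $\xi\to0$. By (7) and the definition of $h$, we get $h(\ell_i)\le4K/p$ for $i=0,1,2$, and $h(1)\le7K/p$.

*Part (b).* A blank has regret zero by the definition of $h$. An idle state has $Cz\ge1/\xi$. Hence $Q(z)\ge1/\xi-1$ and $L_{(n,0)}(z)\ge n+s^n/\xi$. Both bounds tend to infinity as $\xi\to0$, the second uniformly in $n$, while $h\le7K/p$.

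*Part (c).* In a ready state, a blank has regret $g(z_x)-ph(z_x)=\kappa-\lambda_x+o(1)$, and the own plan has regret $0$. In a sure state, a blank has regret $g(z)$. The own plan there has regret $1+z+Cqz\le2$, because $Cz_S\to0$ as $\xi\to0$.

*Nonnegativity in (a).* Only quitting in a ready state remains to be checked. There $pQ(z_x)=e^{\lambda_x}-p>ph(z_x)$, by (7) and $e^{\lambda_x}>1+\lambda_x$.

*Part (d).* Distinct levels $\lambda_x$ differ by at least $\Delta$. Thus $|pn-\lambda_x|\ge\Delta/2$ for all but at most one $x$. Apply (6) and (7).

*Part (e).* The first assertion follows from (1) and (6), since $\psi$ decreases on $(-\infty,0]$.

For the second, let $a=(n,0)$ with $pn>\kappa/2\ge\lambda_d+\Delta$. The function $p(L_a-L_{a_d})$ is affine in $z$. It is at least $\Delta+o(1)$ at $z=0$ and at least $\psi(\Delta)+o(1)$ at $z=z_d$. The assertion follows on the whole interval $[0,z_d]$.

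All the positive limits above depend only on $\kappa$, so $c$ can be chosen to depend only on $\kappa$. ∎

## Appendix D: Proof of Lemma 4

*Step 1: A reference design.* Take $\sigma=\infty$, and let message 1 always carry the plan $a_0$. Message 0 carries $a_A,a_1,a_3,a_4,a_S$ at times congruent to $1,\dots,5$ modulo $m$, respectively. At all other times it carries $a_2$. Idle states send blanks, and every other state stops as soon as its own plan is offered. Let $\bar w_t(z)$ be the expected remaining regret in this design.

From a non-idle state, at most $2m$ blanks are sent. By Lemma 3(c),
$$\bar w_t(z)\le G:=(2K+3)m.$$

We claim that, for all $t$,
$$\bar w_t(1)\le Bm^{-3},\qquad\sum_{i=0}^2\phi_i\bar w_t(\ell_i)\le Bm^{-3}. \tag{8}$$
To see this, split according to the first two letters other than $\circ$. In the sum, the first letter is $i$. In both expressions, a pair $(y,y')$ has weight $\phi_y\phi_{y'}$ and is independent of the arrival times.

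- The pair $(0,0)$ causes no regret.
- The pairs $(0,2)$ and $(2,0)$ have total weight at most $2m^{-2}$. They cause regret only if the second letter arrives in one of the five special residue classes. This has probability at most $5p/(1-s^m)\le10/m$. The expected regret is then at most $5(K+1)+5pG\le5(K+2)$.
- All other pairs have total weight at most $5m^{-4}$ and expected regret at most $G$.

The total is at most $[100(K+2)+5(2K+3)]m^{-3}=Bm^{-3}$, which proves (8).

*Step 2: The regret of a consistent design.* Let $t^\dagger\le\infty$ be the first time at which state $1$ sends a message. For now define
$$\nu_t=\min\{t,t^\dagger\}\,p/s,\qquad I_t=1+\nu_t .$$
Then $I_t$ is nondecreasing, and $\nu_t\ge pI_t$ for $t\ge1$. Counting the possible arrival times of a single letter gives
$$\mu_t(1)\le1,\qquad\mu_t(\ell_i)\le\phi_i\nu_t\quad(i=0,1,2). \tag{9}$$
The second relation is an equality if state $\ell_i$ has not stopped before time $t$.

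For $t<\sigma$, let $r_t$ be the normalized mass of non-idle states that send a blank at time $t$, and put $r_0=0$. The non-idle mass at time $t+1$ is at most $(r_t+pI_t)/s$. Compare the design with one that switches to the reference design at time $t+1$. Consistency, (8) and (9) give
$$R_{t+1}\le2G(r_t+pI_t)+Bm^{-3}I_{t+1}+p^2\le2Gr_t+\tfrac\omega2I_{t+1}.$$
In particular, $R_1\le\omega I_1$.

For $t\ge1$, (2) and Lemma 3(c) give $cr_t\le R_t-sR_{t+1}$. With $\Lambda=2G/c$, we obtain
$$(1+\Lambda s)R_{t+1}\le\Lambda R_t+\tfrac\omega2I_{t+1}.$$
Take $p\le1/(2\Lambda)$, so that $1+\Lambda s\ge\Lambda+\frac12$. Induction yields
$$R_t\le\omega I_t\qquad\text{for all finite }t\le\sigma. \tag{10}$$

*Step 3: There is no quitting, and $\ell_0,\ell_1,\ell_2$ never stop.* Otherwise, let $t$ be the first time at which one of these events occurs. Equality holds in (9), so each of the three states has mass at least $pm^{-4}I_t$. Lemma 3(b) gives $R_t\ge p^{-2}m^{-4}I_t>I_t$, contradicting (10).

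Since $\phi_0\ge1/2$, it follows that for every $u\ge1$,
$$v_u(\ell_0)\le h(\ell_0)+R_u/\mu_u(\ell_0)\le(7K+2)/p. \tag{11}$$

*Step 4: State $1$ never stops.* Suppose that $t^\dagger<\infty$. Change the behavior from state $1$ at that time as follows. Send blanks until the first letter other than $\circ$, and then follow the design as if that letter had been $0$.

The true state never exceeds the pretended state, and costs are nondecreasing in the state. By (11), the expected cost is at most $3K/p+(7K+2)/p$. Stopping costs at least $p^{-3}$, and $\mu_{t^\dagger}(1)=1$. For small $p$, this contradicts consistency.

Thus $t^\dagger=\infty$ and $I_t=1+tp/s$, and (10) is the asserted bound. ∎

## Appendix E: Proof of Lemma 5

By Lemma 4, $\mu_t(\ell_i)=\phi_i\nu_t$ with $\nu_t=tp/s$. Let $t\ge2/p$, so that $\nu_{t-1}\ge I_t/3$. Counting only arrivals at time $t$ gives $\mu_t(z_{i+j})\ge p\phi_i\phi_j\nu_{t-1}$ for $i,j\in\{0,1,2\}$. Hence
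$$\mu_t(z_0),\ \mu_t(z_2)\ge\frac{pI_t}{6m^2},\qquad\mu_t(z_1),\ \mu_t(z_4)\ge\frac{pI_t}{6m^4}. \tag{12}$$

We claim that if such a time $t$ is not full, then
$$\sum_z\mu_t(z)\rho_t(z)\ge\frac{cpI_t}{6m^2}. \tag{13}$$
This is immediate if $z_0$ or $z_2$ has regret at least $c$.

Otherwise both states stop, by Lemma 3(c), and they use different messages, by Lemma 3(d). Since $t$ is not full, $z_1$ or $z_4$ also stops, and it must use one of those two messages. By Lemma 3(d), its regret is at least $c/p$. Its contribution is then at least $cI_t/(6m^4)$, which gives (13) for $p\le m^{-2}$.

Consider a block of $1/p$ consecutive times starting at some $t\ge2/p$. For $u$ in the block, $s^{u-t}\ge1/3$ and $I_u\ge I_t$. By (2), (13) and $R_t\le\omega I_t$, the number of times in the block that are not full is at most
$$\frac{18m^2\omega}{cp}\le\frac\eta p .$$
Summing over blocks and adding the first $2/p$ times proves the lemma. ∎

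## Appendix F: Proof of Lemma 6

Suppose that $t_j$ is finite, and allow $t_{j+1}=\infty$ for the moment. The state $z_A$ is entered only from state $1$, which never stops. Therefore
$$\mu_t(z_A)=\frac{(t-t_j)\,p}{sm^4}\qquad(t_j<t\le t_{j+1}). \tag{14}$$

*Step 1: The upper bound.* Suppose that $t_j<t$ and $t+1/p\le t_{j+1}$. Then $z_A$ sends blanks at times $t,\dots,t+1/p-1$. By (2), Lemma 3(c) and Lemma 4,
$$\frac{c(t-t_j)}{3m^4}\le R_t\le1+2pt .$$
For $p\le c/(12m^4)$, this implies $t\le2t_j+6m^4/c$. Thus $t_{j+1}$ is finite, and
$$t_{j+1}\le2t_j+6m^4/c+1/p\le2t_j+3/p.$$

For the lower bound, put $t=t_{j+1}$. If $t<2/p$, then $t-t_j\ge1\ge\zeta t$ and we are done. So assume that $t\ge2/p$.

*Step 2: The cost of waiting in state $z_A$.* Consider the following deviation from state $z_A$ at time $t$. Send blanks until the next letter other than $\circ$, and then follow the design as if the state were $z_S$. The true state is at most the pretended one, so the expected cost is at most
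$$\frac{K+p}{p}+W,\qquad W:=\sum_{u>t}ps^{u-t-1}v_u(z_S).$$

To bound $W$, start instead from state $\ell_0$ at time $t$. With probability $m^{-4}ps^{u-t-1}$, the next letter other than $\circ$ is $A$ and arrives at time $u$. The state is then $z_S$. Regrets are nonnegative and $h(z_S)=0$, so
$$m^{-4}W\le w_t(\ell_0)\le\frac{R_t}{\mu_t(\ell_0)}\le\frac{2I_t}{\nu_t}\le3 .$$
For small $p$, the deviation therefore costs at most
$$\frac Kp+1+3m^4\le\frac{K+c/2}{p}. \tag{15}$$

*Step 3: The plan used by $z_A$ is long.* Call this plan $a$. If it is not long, Lemma 3(e) and (15) show that the deviation saves at least $c/(2p)$ per unit mass. By (14), the total saving is at least $c/(2m^4)>p^2$. This contradicts consistency.

*Step 4: Another state could use the message.* We find $d\in\{0,1\}$ with two properties:

- $w_t(z_d)\ge c$;
- every other state that sends the same message as $z_A$ is at most $z_d$.

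If $w_t(z_0)\ge c$, take $d=0$. The second property holds because idle states never stop.

Otherwise $z_0$ stops with regret less than $c$. By Lemma 3(e), it sends the message that $z_A$ does not use. Take $d=1$, so that the second property holds. In state $z_1$, every decision has regret at least $c$: the blank by Lemma 3(c), the message of $z_0$ by Lemma 3(d), and the message of $z_A$ by Lemma 3(e). This gives the first property.

*Step 5: The exchange.* At time $t$, replace $a$ by $a_d$ as the plan of the message used by $z_A$. Let $z_d$ send that message, and let $z_A$ deviate as in Step 2. Leave everything else unchanged.

State $z_d$ saves $w_t(z_d)\ge c$ per unit mass. State $z_A$ loses at most $2K/p$ per unit mass, by (15). No other state loses, by Step 4 and Lemma 3(e). Consistency, (12) and (14) therefore give
$$\frac{cpI_t}{6m^4}\le\frac{2K(t-t_j)}{sm^4}+p^2 .$$
We have $I_t\ge pt$, $s\ge1/2$ and $p^2m^4\le1\le K(t-t_j)$. It follows that $cp^2t/6\le5K(t-t_j)$, and hence
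$$t_{j+1}-t_j\ge\zeta t_{j+1}\ge\zeta t_j .$$
∎

## References

[1] A. Nayyar and D. Teneketzis, "Decentralized detection with signaling," arXiv:1005.3062, 2010.

[2] A. Nayyar and D. Teneketzis, "A sequential problem in decentralized detection with communication," arXiv:0910.5264, 2009.

[3] A. Nayyar and D. Teneketzis, "Signaling in sensor networks for sequential detection," arXiv:1403.3126, 2014.

[4] A. Wald, *Sequential Analysis*. Wiley, 1947.

[5] D. Teneketzis and Y.-C. Ho, "The decentralized Wald problem," *Information and Computation*, vol. 73, 1987.

[6] V. V. Veeravalli, T. Başar and H. V. Poor, "Decentralized sequential detection with sensors performing sequential tests," *Mathematics of Control, Signals, and Systems*, vol. 7, pp. 292–305, 1994.

[7] X. Nguyen, M. J. Wainwright and M. I. Jordan, "On optimal quantization rules for some problems in sequential decentralized detection," arXiv:math/0608556, 2006.

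[8] M. H. Ammar and J. W. Wong, "The design of teletext broadcast cycles," *Performance Evaluation*, vol. 5, 1985.

[9] R. E. Strauch, "Negative dynamic programming," *Annals of Mathematical Statistics*, vol. 37, 1966.
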